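# Pathwise convergence rates of posterior distributions for Brownian semimartingale models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary prior on the drift of a continuously observed Brownian semimartingale, we show that the Hellinger distance from a posterior draw to the true parameter equals an observable quantity, the *resolution* of the prior at the draw. The error is at most the resolution at the true parameter plus a logarithmic remainder. The inequality is non-asymptotic, holds at all times simultaneously and has optimal leading constants. It requires neither an entropy condition nor a comparison of the random Hellinger semimetric with a deterministic one. Under a prior mass condition it gives a necessary and sufficient criterion for convergence at a given, possibly random, rate. It also implies the theorem of van der Meulen, van der Vaart and van Zanten (2006), whose literal pathwise version we show to be false. As an application we derive rates for diffusions in any dimension without recurrence assumptions.

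*Keywords:* Bayesian estimation; continuous semimartingale; Hellinger distance; method of mixtures; non-ergodic diffusion; random rate of convergence

## 1. Introduction

Let an $\mathbb R^d$-valued process $X$ be recorded in continuous time, and let it obey the stochastic differential equation

$$dX_t=\beta^\theta(t,X)\,dt+\sigma(t,X)\,dB_t. \tag{1.1}$$

Here $B$ is a Brownian motion, $\sigma$ is known, and both coefficients may depend on the whole past of $X$. A prior $\Pi$ on the parameter $\theta$ leads to a posterior distribution $\Pi_t$ at each time $t$. We ask how far from the true value $\theta_0$ the mass of $\Pi_t$ lies. Distance is measured by the *Hellinger semimetric*

$$h_t^2(\theta,\psi)=\int_0^t\big|\sigma^{-1}(\beta^\theta-\beta^\psi)(s,X)\big|^2\,ds, \tag{1.2}$$

which depends on the observed path.

The general theory of posterior rates (Ghosal *et al.* 2000; Ghosal and van der Vaart 2007) is built on non-random distances. It was carried over to (1.1) by van der Meulen, van der Vaart and van Zanten (2006), henceforth MVZ. Their theorem has three hypotheses: $h_t$ must lie between two deterministic semimetrics, uniformly over the model, and an entropy bound and a prior mass bound must hold for these semimetrics. For scalar diffusions the comparison can be obtained from local time, and the theorem was applied and refined in this way by Panzar and van Zanten (2009), van Waaij and van Zanten (2016) and van der Meulen *et al.* (2018). The results of Nickl and Ray (2020) and Giordano and Ray (2022) for periodic diffusions in higher dimensions use concentration of $h_t$ around a deterministic distance.

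The entropy condition has been studied mostly for non-random distances. It can be replaced by conditions weighted by the prior (Zhang 2006; Walker *et al.* 2007; Xing 2008; Kruijer and van der Vaart 2013). It disappears if the likelihood is raised to a power below one (Zhang 2006; Bhattacharya *et al.* 2019). For the ordinary posterior it cannot simply be omitted (Barron *et al.* 1999), and Barron (1988) characterized exponential consistency through the existence of tests and negligible sets. Bounds in the random semimetric itself are available for linear models with Gaussian priors, through self-normalized inequalities (de la Peña *et al.* 2009; Abbasi-Yadkori *et al.* 2011). For general priors, mixing the likelihood yields confidence sequences (Kirschner *et al.* 2025), but these do not locate the posterior mass.

It is natural to hope that the comparison hypothesis of MVZ can be dropped if entropy and prior mass are computed for $h_t$ along the observed path. This is false. In Section 3.2 both pathwise conditions hold at rate $\sqrt{\log n}$, while the posterior settles at distance at least of order $\sqrt n$. We use instead the quantity

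$$r_t(\theta,\Pi)=\inf_{\varepsilon>0}\Big\{\varepsilon+\sqrt{2\log\big(1/\Pi(\psi:h_t(\theta,\psi)\le\varepsilon)\big)}\Big\}, \tag{1.3}$$

which we call the *resolution* of $\Pi$ at $\theta$. It is a pathwise relative of the index of resolvability of Barron and Cover (1991).

Our main result, Theorem 2.1, states that for every model and every prior, a draw $\vartheta$ from the posterior satisfies

$$\big|h_t(\vartheta,\theta_0)-r_t(\vartheta,\Pi)\big|\le r_t(\theta_0,\Pi)+\text{a logarithmic remainder}$$

with high probability. The term $r_t(\theta_0,\Pi)$ expresses the usual prior mass condition, now for random balls. The term $r_t(\vartheta,\Pi)$ does not involve $\theta_0$. Thus, given enough prior mass, the posterior converges at a given rate if and only if this statistic is of that order. When the error is of larger order, the statistic is asymptotically equal to it. We know of no such statement even for the white noise model. The theorem of MVZ follows, and the constants $1/8$ and $1/9216$ in its two conditions are replaced by a range whose endpoints $1$ and $1/2$ are optimal.

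Several ingredients of the proof are borrowed. Gaussian mixtures of exponential martingales go back to Robbins and Siegmund (1970). Averaging over a data-dependent set, at the price of the logarithm of its mass, is the PAC-Bayesian argument; see Seldin *et al.* (2012) for martingales and Audibert and Bousquet (2007) for increments. Replacing a net by a measure is familiar from majorizing measures and from the fractional covers of Alon *et al.* (2021). The new step is a pointwise bound on the likelihood ratio (Lemma 4.1), which takes the place of tests.

Section 2 contains the main theorem and its asymptotic consequences. In Section 3 we show that the constants are sharp, give the counterexample, and treat diffusions on $\mathbb R^d$. That section ends with a case in which we obtain a rate while the theorem of MVZ provably gives none. The general results are proved in Section 4.

## 2. Main result

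We work on a filtered probability space satisfying the usual conditions, on which $X$ solves (1.1) with $\theta=\theta_0$. Time ranges over $[0,T]$ or $[0,\infty)$, and $\sigma$ is invertible. The parameter set $\Theta$ is a measurable space, and the coefficients are non-anticipative and jointly measurable in all their arguments. Put $b^\theta_t=\sigma^{-1}(\beta^\theta-\beta^{\theta_0})(t,X)$. Our only further assumption is that $\int_0^t|b^\theta_s|^2ds<\infty$ almost surely, for each $\theta$ and $t$. The set $\Theta$ may be larger than the support of the prior, so misspecified priors are included.

The likelihood ratio and the posterior are given by

$$M^\theta_t=\int_0^tb^\theta_s\cdot dB_s,\qquad L^\theta_t=e^{M^\theta_t-h_t^2(\theta,\theta_0)/2},\qquad \Pi_t(A)=\frac{\int_AL^\theta_t\,d\Pi(\theta)}{\int L^\theta_t\,d\Pi(\theta)}.$$

The stochastic integrals have versions that are continuous in $t$ and jointly measurable in $(\theta,t,\omega)$ (Stricker and Yor 1978), and we use these.

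Let $B_t(\theta,\varepsilon)$ be the closed $h_t$-ball of radius $\varepsilon$ around $\theta$, and define $r_t(\theta,\nu)$ by (1.3) for any probability measure $\nu$ on $\Theta$. The infimum can be restricted to rational $\varepsilon$, so the resolution is measurable. By the triangle inequality,

$$r_t(\theta,\nu)\le r_t(\psi,\nu)+h_t(\theta,\psi). \tag{2.1}$$

The remainder terms are

$$\delta_x(h)=\sqrt{2x+\log(1+4h^2)},\qquad \Delta_{x,t}(\theta)=4+3\,\delta_x\big(h_t(\theta,\theta_0)\big).$$

**Theorem 2.1.** *Let $\Pi$ be any prior and let $x\ge0$.*

(i) *With probability at least $1-3e^{-x}$, for all $t$ and all $y\ge0$,*

$$\Pi_t\Big(\theta:\big|h_t(\theta,\theta_0)-r_t(\theta,\Pi)\big|>\sqrt{r_t^2(\theta_0,\Pi)+2y}+\Delta_{x,t}(\theta)\Big)\le e^{-y}. \tag{2.2}$$

(ii) *Let $\nu$ be a probability measure on $\Theta$ and $\ell:\Theta\to[0,\infty)$ a measurable function, both non-random. Let $\tilde\Pi$ be the probability measure proportional to $e^{-\ell^2/2}\,d\Pi$. There is an event $\Omega_x$ of probability at least $1-3e^{-x}$ on which, for all $t$ and all $y\ge0$,*

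$$\Pi_t\Big(\theta:h_t(\theta,\theta_0)>r_t(\theta,\nu)+\sqrt{r_t^2(\theta_0,\tilde\Pi)+\ell^2(\theta)+2y}+\Delta_{x,t}(\theta)\Big)\le e^{-y}. \tag{2.3}$$

In (ii), $\nu$ and $\ell$ are tools of the analysis and may depend on $\theta_0$. The measure $\nu$ plays the role of a system of nets. The function $\ell$ localizes the prior, so that only ratios of prior masses matter. Because the bounds are uniform in $t$, they also hold at any random time.

Now consider a sequence of models with parameter sets $\Theta^n$, priors $\Pi^n$ and observations $X^n$ on $[0,T_n]$. Write $h_n$ and $r_n$ for the semimetric and the resolution at time $T_n$, and let $\vartheta_n$ be a draw from the posterior $\Pi^n(\cdot\,|X^n)$. Let $\mu_n$ be positive functions of $X^n$, bounded below by a positive constant. The posterior *converges at rate* $\mu_n$ if

$$\mathrm E\,\Pi^n\big(\theta:h_n(\theta,\theta_0)\ge M_n\mu_n\,\big|\,X^n\big)\to0\quad\text{whenever }M_n\to\infty .$$

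Equivalently, $h_n(\vartheta_n,\theta_0)=O_P(\mu_n)$ under the joint law of $(X^n,\vartheta_n)$.

**Theorem 2.2.** *Suppose that $r_n(\theta_0,\Pi^n)=O_P(\mu_n)$. Then*

$$h_n(\vartheta_n,\theta_0)=r_n(\vartheta_n,\Pi^n)+O_P\Big(\mu_n+\sqrt{\log\big(2+r_n(\vartheta_n,\Pi^n)\big)}\Big), \tag{2.4}$$

*and the following statements are equivalent.*

(a) *The posterior converges at rate $\mu_n$.*

(b) $r_n(\vartheta_n,\Pi^n)=O_P(\mu_n)$.

(c) *There are $\kappa<1$ and non-random probability measures $\nu^n$ such that $r_n(\vartheta_n,\nu^n)\le\kappa\,h_n(\vartheta_n,\theta_0)+O_P(\mu_n)$.*

The hypothesis holds, for instance, if with probability tending to one the random ball of radius $\mu_n$ around $\theta_0$ has prior mass at least $e^{-\mu_n^2}$. The next corollary gives a condition that can be checked without reference to the posterior.

**Corollary 2.3.** *In the setting of Theorem 2.1*(ii)*, let $0\le\kappa<1$. On $\Omega_x$, for all $t$, all $\mu\ge1+\sqrt x+r_t(\theta_0,\tilde\Pi)$ and all $M\ge400/(1-\kappa)^2$,*

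$$\Pi_t\Big(\theta:h_t(\theta,\theta_0)\ge M\mu,\ \ r_t(\theta,\nu)+\ell(\theta)\le\kappa\,h_t(\theta,\theta_0)\Big)\le e^{-(1-\kappa)^2M^2\mu^2/8}.$$

To compare with MVZ, let $\mu_n$ be non-random. Let $d_n$ and $\bar d_n$ be non-random semimetrics on $\Theta^n$, with balls $B^n(\varepsilon)$ and $\bar B^n(\varepsilon)$ around $\theta_0$, and let $N(\varepsilon,A,\bar d_n)$ denote the covering number. For constants $c,C>0$ and $D\ge0$, let $E_n$ be the event that, for all $\theta,\psi\in\Theta^n$,

$$\begin{aligned}h_n(\theta,\theta_0)\ge D\mu_n\ &\Longrightarrow\ c\,d_n(\theta,\theta_0)\le h_n(\theta,\theta_0),\\ h_n(\theta,\psi)\ge D\mu_n\ &\Longrightarrow\ h_n(\theta,\psi)\le C\,\bar d_n(\theta,\psi).\end{aligned}$$

The three hypotheses of MVZ have the form

$$\liminf_{n\to\infty}P(E_n)\ge1-\gamma, \tag{2.5}$$

$$\sup_{\mu>\mu_n}\log N\big(a\mu,B^n(\mu),\bar d_n\big)\le g\,\mu_n^2, \tag{2.6}$$

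$$\Pi^n\big(B^n(j\mu_n)\big)\le e^{\xi j^2\mu_n^2}\,\Pi^n\big(\bar B^n(\mu_n)\big)\quad\text{for all integers }j\ge J. \tag{2.7}$$

**Corollary 2.4.** *Suppose that for every $\gamma>0$ there are constants $c,C,D,a,g,\xi,J$ for which* (2.5)–(2.7) *hold and*

$$aC+\sqrt{2\xi}<c. \tag{2.8}$$

*Then the posterior converges at rate $\mu_n$.*

Every variant of Theorem 2.1 of MVZ provides constants with $aC\le c/8$ and $\xi\le c^2/9216$. These satisfy (2.8), so that theorem is a special case.

Our statements concern $h_t$. To convert them into rates for a deterministic norm, a lower bound on $h_t$ is still needed. We claim optimality for the leading constants only, and not for the remainder $\Delta_{x,t}$.

## 3. Special cases

The first two models show what cannot be improved in Section 2. The third illustrates random rates.

### 3.1. Signal in white noise

Let $dX_t=\theta(t)\,dt+dB_t$ on $[0,1]$, so that $h_n$ is the $L_2$ distance, and let $\theta_0=0$. Fix $p,q,s>0$ and an orthonormal sequence $(e_i)$. Let $\Pi^n$ give mass $e^{-p^2n^2/2}$ to $\theta_0$ and spread the rest uniformly over the points $\theta_i=qn\,e_i$, $1\le i\le\lceil e^{s^2n^2/2}\rceil$. This is the classical system of orthogonal signals.

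**Proposition 3.1.** *If $|q-s|<p$, then in probability*

$$\frac{h_n(\vartheta_n,\theta_0)}n\to q,\qquad\frac{r_n(\vartheta_n,\Pi^n)}n\to\min(s,\sqrt2\,q),\qquad\frac{r_n(\theta_0,\Pi^n)}n\to\min(p,q).$$

*Proof.* We have $L^{\theta_i}=\exp(qnZ_i-q^2n^2/2)$ for independent standard normal $Z_i$, and $\max_iZ_i/n\to s$ in probability. Keeping only the largest term, we see that the posterior odds against $\theta_0$ are at least $\exp\{n^2(p^2-(q-s)^2+o_P(1))/2\}$. They therefore tend to infinity.

The only distances in the model are $0$, $qn$ and $\sqrt2\,qn$. Hence $r_n(\theta_0,\Pi^n)=n\min(p,q)$ and $r_n(\theta_i,\Pi^n)/n\to\min\{s,\ q+\min(s,p),\ \sqrt2\,q\}$. The middle term exceeds $s$. □

Letting $q\uparrow s+p$ shows that the upper bound in (2.2) is asymptotically attained, for every ratio of the two resolutions. Letting $q\downarrow s-p$ with $p\le s/4$ does the same for the lower bound. In particular, the factor $2$ in (1.3) cannot be lowered. Nor can the coefficient of $\varepsilon$: by the analogue of (2.1), a smaller coefficient would make the error $O_P(r_n(\theta_0,\Pi^n))$ with a fixed constant, which fails for $q=s$ and small $p$.

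The two extremes of (2.8) are sharp as well. Take $d_n=\bar d_n=h_n$, $c=C=1$ and $\mu_n=1$.

- For $a=1$ condition (2.6) is empty. Give $\theta_0$ mass $1/2$, so that (2.7) holds for every $\xi>0$, and spread the rest over at least $ne^{n^2}$ orthogonal signals of norm $n$. Their average likelihood ratio tends to $1$ by Chebyshev's inequality. Half of the posterior mass thus stays at distance $n$.
- For $\xi=1/2$, give $\theta_0$ mass $e^{-n^2/2}$ and put the rest on one signal of norm $n$. Then (2.7) holds, and (2.6) holds for every $a>0$. The posterior odds against $\theta_0$ are $(1+o(1))e^{nZ}$ with $Z$ standard normal, so the posterior does not converge at rate $1$.

### 3.2. A model with feedback

The next construction is in the spirit of the bisection scheme of Horstein (1963), and of the threshold examples that separate classical from sequential complexities (Rakhlin *et al.* 2015).

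Let $d=1$, $\sigma=1$, $T_n=n\ge2$ and $\lambda=2\sqrt{\log n}$. For $t\in(k-1,k]$ put $Y_t=X_t-X_{k-1}$, and let $\theta_k^*\in\{-1,1\}$ be the sign of $Y_k$. The true drift is $\lambda\tanh(\lambda Y_t)$. The other parameters are the vectors $\theta\in\{-1,1\}^n$. On $(k-1,k]$ the drift of $\theta$ is $\lambda\theta_k$ if $\theta_j=\theta_j^*$ for all $j<k$, and it equals the true drift otherwise. The prior gives mass $1/n$ to $\theta_0$ and is uniform on the remaining parameters. All drifts are bounded, so the corresponding laws are equivalent.

**Proposition 3.2.** *On every path, conditions* (2.6) *and* (2.7) *hold with $h_n$ in place of $d_n$ and $\bar d_n$, for $\mu_n=\sqrt{\log n}$ and all $a,\xi>0$. Nevertheless, there is $\eta>0$ such that $P(h_n(\vartheta_n,\theta_0)\ge\eta\sqrt n)\to1$.*

*Proof.* Along a given path, the drift of $\theta$ is determined by the first index, if any, at which $\theta$ differs from $\theta^*$. So the model has at most $n+2$ points modulo $h_n$-distance zero. Together with $\Pi^n(\{\theta_0\})=1/n$, this proves the first assertion.

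The pieces of $Y$ on the $n$ unit intervals are independent and identically distributed. By Girsanov's theorem and Itô's formula, each has density $e^{-\lambda^2/2}\cosh(\lambda Y_1)$ relative to Wiener measure. A drift $\lambda\theta_k$ on the $k$th interval therefore contributes the factor

$$e^{\lambda\theta_kY_k}/\cosh(\lambda Y_k)=1+\theta_k\tanh(\lambda Y_k)$$

to $L_n^\theta$. Averaging successively over $\theta_n,\dots,\theta_1$ gives $\int L_n^\theta\,d\Pi^n=1$. Hence the posterior mass of $\theta^*$ is

$$\Big(1-\frac1n\Big)\prod_{k=1}^n\frac{1+|\tanh(\lambda Y_k)|}2 .$$

Since $(1-|\tanh u|)\cosh u\le1$, we have $\mathrm E(1-|\tanh(\lambda Y_k)|)\le e^{-\lambda^2/2}=n^{-2}$. It follows that $P(\vartheta_n=\theta^*)\ge1-2/n$. Finally,

$$h_n^2(\theta^*,\theta_0)\ge\sum_{k=1}^n\int_0^1\big(1-|\tanh(\lambda Y_{k-1+s/\lambda^2})|\big)^2\,ds .$$

Each process $Z_s=\lambda Y_{k-1+s/\lambda^2}$, $0<s\le1$, solves $dZ=\tanh(Z)\,ds+dW$ started at zero. The terms of the sum are thus independent and positive, with a common law that does not depend on $n$. The law of large numbers completes the proof. □

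Theorem 2.2 applies to this model and shows that $r_n(\vartheta_n,\Pi^n)/h_n(\vartheta_n,\theta_0)\to1$ in probability. The resolution therefore measures a failure that the pathwise entropy does not detect.

### 3.3. Diffusion without recurrence assumptions

Consider the equation $dX_t=\theta(X_t)\,dt+dB_t$ in $\mathbb R^d$. Let $\mathcal C$ be the space of continuous functions $[0,1]^d\to\mathbb R^d$ with the uniform norm, and let $Q_z=z+[0,1)^d$ for $z\in\mathbb Z^d$. We identify $\theta=(\theta_z)\in\mathcal C^{\mathbb Z^d}$ with the drift that equals $\theta_z(\cdot-z)$ on $Q_z$. The true drift is any element of this set for which $X$ does not explode.

Under the prior $\Pi$, the pieces $\theta_z$ are independent with a common law $\Lambda$. Define

$$A_t(z)=\int_0^t\mathbf 1_{Q_z}(X_s)\,ds,\qquad V_t=\{z:A_t(z)>0\},$$

$$\varphi(f,A)=\inf_{\varepsilon>0}\big\{A\varepsilon^2-\log\Lambda(g:\|g-f\|_\infty\le\varepsilon)\big\}.$$

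The set $V_t$ of visited cubes is finite.

**Theorem 3.3.** *Suppose there are non-negative measurable functions $w$ and $k$ and a number $\lambda>0$ such that $K_0=\int e^{\lambda k}\,d\Lambda<\infty$ and, for $\Lambda$-almost every $f$,*

$$\varphi(f,A)\le w(A)+k(f)\quad\text{for all }A>0. \tag{3.1}$$

*Put*

$$\mu_t^2=1+\sum_{z\in V_t}\Big(\log K_0+w\big(A_t(z)\big)+\varphi\big(\theta_{0,z},A_t(z)\big)\Big).$$

*There is a constant $C$, depending only on $\lambda$, such that for every $x\ge0$, with probability at least $1-4e^{-x}$,*

$$\Pi_t\big(\theta:h_t^2(\theta,\theta_0)>C(\mu_t^2+x+y)\big)\le2e^{-y}\quad\text{for all }t>0,\ y\ge0 .$$

*Proof.* We have $h_t^2(\theta,\psi)\le\sum_{z\in V_t}A_t(z)\|\theta_z-\psi_z\|_\infty^2$. Using products of uniform balls and the inequality $(u+\sqrt2\,v)^2\le3(u^2+v^2)$, we get

$$r_t^2(\theta,\Pi)\le3\sum_{z\in V_t}\varphi\big(\theta_z,A_t(z)\big).$$

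Write $k_t(\theta)=\sum_{z\in V_t}k(\theta_z)$. Then $r_t^2(\theta_0,\Pi)\le3\mu_t^2$, and $r_t^2(\theta,\Pi)\le3\mu_t^2+3k_t(\theta)$ for $\Pi$-almost every $\theta$.

Let $\Pi'$ be the product measure with factors $K_0^{-1}e^{\lambda k}\,d\Lambda$. The likelihood ratio $L_t^\theta$ is a product over $z\in V_t$ of factors depending only on $\theta_z$. Therefore

$$\int e^{\lambda k_t}L_t^\theta\,d\Pi=K_0^{|V_t|}\int L_t^\theta\,d\Pi'.$$

By (4.1) below, the last integral never exceeds $e^x$, except on an event of probability at most $e^{-x}$. On the event $\Omega_x$ for $\nu=\Pi$ and $\ell=0$, Lemma 4.2 bounds $-\log\int L_t^\theta\,d\Pi$ by an absolute multiple of $\mu_t^2+x$. Hence $\log\int e^{\lambda k_t}\,d\Pi_t\le C_1(\mu_t^2+x)$ for an absolute constant $C_1$. By Markov's inequality, $\lambda k_t\le C_1(\mu_t^2+x)+y$ outside a set of posterior mass $e^{-y}$.

Insert these bounds in (2.2). The remainder is absorbed because $\log(1+4h^2)\le2h$ gives $\Delta_{x,t}(\theta)\le h_t(\theta,\theta_0)/2+13+3\sqrt{2x}$. □

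In the examples, $(e_{j,m}:j\ge0,\ 1\le m\le N_j)$ is a system in $\mathcal C$ with $N_j\lesssim2^{jd}$ and $\sup_j\|\sum_m|e_{j,m}|\,\|_\infty<\infty$. The symbol $\lesssim$ hides a multiplicative constant. Let $\mathcal H^\alpha$ be the set of series $\sum c_{j,m}e_{j,m}$ with $|c_{j,m}|\le2^{-j\alpha}$. For sufficiently regular, suitably scaled wavelets on the cube, it contains any prescribed Hölder ball of order $\alpha$.

#### 3.3.1. Uniform series priors

Fix $\alpha>0$ and put $p=d/(2\alpha+d)$. As in Giné and Nickl (2011), let the $c_{j,m}$ be independent under $\Lambda$ and uniform on $[-2^{-j\alpha},2^{-j\alpha}]$.

Given $f\in\mathcal H^\alpha$ and $J\ge0$, require each coefficient of level $j\le J$ to lie within $2^{-J\alpha+j-J}$ of the corresponding coefficient of $f$. This forces a uniform distance $\lesssim2^{-J\alpha}$. Each requirement has probability at least $2^{-1-(\alpha+1)(J-j)}$, so minus the logarithm of their joint probability is $\lesssim2^{Jd}$. Optimizing over $J$ gives $\varphi(f,A)\lesssim A^p$ for $A\ge1$. For $A<1$ the same holds because $\mathcal H^\alpha$ is bounded.

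Thus (3.1) holds with $k=0$. If all pieces of $\theta_0$ belong to $\mathcal H^\alpha$, then by Hölder's inequality, for $t\ge1$,

$$\mu_t^2\lesssim\sum_zA_t(z)^p\le t\,\big(t/|V_t|\big)^{-2\alpha/(2\alpha+d)}. \tag{3.2}$$

The mean squared error $h_t^2/t$ therefore obeys the usual nonparametric bound, with the observed time per visited cube as the sample size. If $X$ is stationary with marginal law $\pi$ and $\sum_z\pi(Q_z)^p<\infty$, then Jensen's inequality gives $\mathrm E\mu_t^2\lesssim t^p$. We obtain the rate $t^{-\alpha/(2\alpha+d)}$ for $h_t/\sqrt t$ on the whole of $\mathbb R^d$, for all $\alpha$ and $d$, without a mixing condition or a logarithmic factor.

#### 3.3.2. Adaptive priors

Put $D_J=(J+1)2^{Jd}$. Under $\Lambda$, draw $J\ge0$ with probability proportional to $e^{-D_J}$. Then draw the coefficients of levels $j\le J$ independently and uniformly from $[-1,1]$, and set the others to zero. Let $\mathcal S_J$ be the set of such series, and let $J(f)$ be the least $J$ with $f\in\mathcal S_J$.

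Prescribing each coefficient up to an error $(J+1)^{-1}(2+A)^{-1/2}$ gives, for every $f\in\mathcal C$ and every $J$,

$$\varphi(f,A)\lesssim A\inf_{g\in\mathcal S_J}\|f-g\|_\infty^2+D_J+2^{Jd}\log(2+A). \tag{3.3}$$

For fixed $\eta>0$ the last term is $\lesssim D_J+(2+A)^\eta$, as one sees by distinguishing whether or not $2^{Jd}\ge(2+A)^{\eta/2}$. So (3.1) holds with $w(A)=C_\eta(2+A)^\eta$, $k(f)=C_\eta D_{J(f)}$ and $\lambda=1/(2C_\eta)$.

Suppose that $\theta_{0,z}\in\mathcal H^{\alpha_z}$, with all $\alpha_z$ in a compact subset of $(0,\infty)$. Taking $\eta$ small and optimizing (3.3) over $J$, we find

$$\mu_t^2\lesssim\sum_{z\in V_t}\big(2+A_t(z)\big)^{d/(2\alpha_z+d)}\log\big(2+A_t(z)\big).$$

The bound for this single prior thus adapts to the local smoothness and to the local amount of data. For a non-Bayesian adaptive result without ergodicity in dimension one, see Spokoiny (2000).

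#### 3.3.3. Planar Brownian motion

Let $d=2$, $\theta_0=0$, $X_0=0$ and $T_n=n$, and use the prior of Section 3.3.1. By adding a sufficiently long constant vector to the system, we may assume that $e_{0,1}$ is constant of length $K/2$, where $K$ bounds the uniform norm on $\mathcal H^\alpha$. Then $h_n(\theta,\theta_0)\le K\sqrt n$ on the support of the prior, so the rate $\sqrt n$ carries no information.

**Proposition 3.4.** *The posterior converges at rate $\sqrt n\,(\log n)^{-\alpha/(2\alpha+2)}$. On the other hand, suppose that* (2.5) *and* (2.6) *hold with $\gamma=1/4$ and $aC\le c/8$, on sets $\Theta^n\ni\theta_0$ with $\Pi(\Theta^n)\ge1/2$. Then $\liminf\mu_n/\sqrt n>0$, whatever the semimetrics $d_n$ and $\bar d_n$.*

*Proof.* After first hitting the closure of $Q_z$, the process spends expected time at least $(\log n)/(2\pi e)$ in $Q_z$ during the next $n$ time units. Summing over $z$ gives $\mathrm E|V_n|\lesssim n/\log n$. The first assertion now follows from (3.2).

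For the second, suppose that $\mu_n=o(\sqrt n)$ along a subsequence, and take $n$ large enough that $P(E_n)\ge1/2$. Put

$$\|f\|_n^2=\mathrm E\Big[\int_0^n|f(X_s)|^2ds\,\Big|\,E_n\Big],\qquad m_z=\mathrm E[A_n(z)\,|\,E_n].$$

Then $\sum_zm_z=n$ and $m_z\le2\,\mathrm EA_n(z)$. By the Cauchy–Schwarz inequality and the semigroup property of the heat kernel,

$$\sum_zm_z^2\le4\int_0^n\!\!\int_0^n\frac{ds\,du}{2\pi(s+u)}\le n .$$

Fix a drift $\psi$ with $|\psi|\le K$. Under $\Pi$, the variable $\|\theta-\psi\|_n^2$ is a sum of independent terms with values in $[0,4K^2m_z]$. Its mean is at least $K^2n/12$, by the variance of the coefficients of $e_{0,1}$. Hoeffding's inequality gives an absolute constant $c_1>0$ with

$$\Pi\big(\theta:\|\theta-\psi\|_n\le K\sqrt n/4\big)\le e^{-c_1n}. \tag{3.4}$$

This extends to arbitrary $\psi$ by projecting its values onto the ball of radius $K$.

Let $\theta\in\Theta^n$ be in the support of the prior, with $\|\theta\|_n>K\sqrt n/4$. For large $n$ we have $h_n(\theta,\theta_0)\ge D\mu_n$ at some point of $E_n$, and hence $d_n(\theta,\theta_0)\le R:=K\sqrt n/c$. By (3.4) with $\psi=0$, the ball $B^n(R)$ therefore has prior mass at least $1/4$.

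On $E_n$, a $\bar d_n$-ball of radius $aR$ has $h_n$-radius at most $\max(D\mu_n,CaR)\le K\sqrt n/8$. It is thus contained in a set of the form (3.4). Consequently $N(aR,B^n(R),\bar d_n)\ge e^{c_1n}/4$, which contradicts (2.6). □

The path visits about $n/\log n$ cubes, but a deterministic semimetric must account for the roughly $n$ cubes that it might have visited. Passing to a sieve, as in Lemma 2.2 of MVZ, does not help, since the proposition covers all sieves of prior mass at least $1/2$.

## 4. Proofs

### 4.1. Proof of Theorem 2.1

For a continuous local martingale $N$ with $N_0=0$, write $\mathcal E(N)=\exp(N-[N]/2)$. Let $Y$ be the average of a jointly measurable family of such exponentials with respect to a non-random probability measure. By Fubini's theorem, $Y$ is a non-negative supermartingale with $Y_0=1$. By Fatou's lemma its paths are lower semicontinuous, so its supremum equals its supremum over rational times. Ville's maximal inequality gives

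$$P\Big(\sup_tY_t>e^x\Big)\le e^{-x}. \tag{4.1}$$

Again by Fubini's theorem, outside one null set we have $h_t(\theta,\theta_0)<\infty$ for all $t$, for $\Pi$- and $\nu$-almost every $\theta$. We discard this null set and these exceptional parameters. In particular, the denominator of the posterior is positive, and by (4.1) it is almost surely finite at all times.

Let $\Phi$ be the standard normal distribution, and define

$$U_t(\nu)=\iint\mathcal E(cM^\psi)_t\,d\Phi(c)\,d\nu(\psi),$$

$$S_t^\theta=\frac12\int\mathcal E(cM^\theta)_t\,d\Phi(c)+\frac12\iiint\mathcal E(c_1M^\theta+c_2M^\psi)_t\,d\Phi(c_1)\,d\Phi(c_2)\,d\nu(\psi).$$

Let $\Omega_x$ be the event that none of the processes $U(\nu)$, $U(\tilde\Pi)$ and $\int S^\theta\,d\tilde\Pi(\theta)$ ever exceeds $e^x$. By (4.1), $P(\Omega_x)\ge1-3e^{-x}$.

The numerator and the denominator of the posterior are controlled by two lemmas, proved in Sections 4.2 and 4.3.

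**Lemma 4.1.** *If $U_t(\nu)\le e^x$, then for every $\theta$ with $h=h_t(\theta,\theta_0)<\infty$,*

$$2\log L_t^\theta\le2\log S_t^\theta+\log\big(4e(1+h^2)\big)-\big(h-r_t(\theta,\nu)-\sqrt2-\delta_x(h)\big)_+^2 .$$

**Lemma 4.2.** *If $U_t(\nu)\le e^x$, then, with $r=r_t(\theta_0,\nu)$,*

$$2\log\int L_t^\psi\,d\nu(\psi)\ge-\big(r+1+\delta_x(r)\big)^2 .$$

Fix a point of $\Omega_x$, a time $t$ and $y\ge0$. The density of $\Pi_t$ relative to $\tilde\Pi$ is

$$f(\theta)=\frac{e^{\ell^2(\theta)/2}L_t^\theta}{\int e^{\ell^2(\psi)/2}L_t^\psi\,d\tilde\Pi(\psi)}\le\frac{e^{\ell^2(\theta)/2}L_t^\theta}{\int L_t^\psi\,d\tilde\Pi(\psi)} .$$

Let $\theta$ belong to the set in (2.3), and abbreviate

$$h=h_t(\theta,\theta_0),\quad\delta=\delta_x(h),\quad r_0=r_t(\theta_0,\tilde\Pi),\quad q=\sqrt{r_0^2+\ell^2(\theta)+2y}.$$

Then $h>r_t(\theta,\nu)+q+4+3\delta$. In particular $h>r_0$, so that $\delta_x(r_0)\le\delta$. Lemma 4.1, together with Lemma 4.2 applied to $\tilde\Pi$, yields

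$$2\log\frac{f(\theta)}{S_t^\theta}\le\ell^2(\theta)+(r_0+1+\delta)^2+\log\big(4e(1+h^2)\big)-\big(q+4-\sqrt2+2\delta\big)^2 .$$

Since $r_0\le q$ and $\log(4e)<(3-\sqrt2)^2$, we have

$$\ell^2(\theta)+(r_0+1+\delta)^2\le(q+1+\delta)^2-2y,$$

$$\log\big(4e(1+h^2)\big)\le(3-\sqrt2+\delta)^2-2x .$$

The two squares on the right add up to at most $(q+4-\sqrt2+2\delta)^2$. Hence $f(\theta)\le e^{-x-y}S_t^\theta$ on the set in (2.3). Integrating with respect to $\tilde\Pi$ and using $\int S_t^\theta\,d\tilde\Pi\le e^x$ proves (ii).

For (i), take $\nu=\Pi$ and $\ell=0$. This bounds $h_t(\theta,\theta_0)-r_t(\theta,\Pi)$ from above. By (2.1) the same difference is at least $-r_t(\theta_0,\Pi)$ for every $\theta$. □

### 4.2. Proof of Lemma 4.1

For a vector $m\in\mathbb R^k$ and a non-negative definite matrix $G$,

$$\int e^{c^\top m-c^\top Gc/2}\,d\Phi^{\otimes k}(c)=\det(I+G)^{-1/2}\exp\big(\tfrac12m^\top(I+G)^{-1}m\big). \tag{4.2}$$

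We may assume that $S_t^\theta<\infty$. Put $\tau=2\log(2S_t^\theta)+\log(1+h^2)$, so that the first two terms on the right in the lemma add up to $\tau+1$. Applying (4.2) to the first term of $S_t^\theta$ gives

$$(M_t^\theta)^2\le\tau\,(1+h^2). \tag{4.3}$$

It follows that $2\log L_t^\theta=2M_t^\theta-(1+h^2)+1\le\tau+1$. This proves the lemma when $r_t(\theta,\nu)\ge h$.

Otherwise, choose $\varepsilon>0$ such that $H=-\log\nu(B_t(\theta,\varepsilon))$ satisfies $\varepsilon+\sqrt{2H}<h$. Let $\rho$ be $\nu$ conditioned on this ball. The measure $\rho$ depends on the path, but the rest of the argument is deterministic.

The function $\psi\mapsto h_t(\psi,\theta_0)$ is at most $2h$ on the ball. Since $U_t(\nu)<\infty$, (4.2) shows that $M_t^\psi$ is $\rho$-integrable. Let $m$ be the $\rho$-average of the vector $(M_t^\theta,M_t^\psi)^\top$, and let $G$ be the $\rho$-average of the Gram matrix of $b^\theta$ and $b^\psi$ in $L_2[0,t]$. Then

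$$G_{11}=h^2,\qquad G_{22}\le4h^2,\qquad G_{11}-2G_{12}+G_{22}\le\varepsilon^2 .$$

For every $c\in\mathbb R^2$, Jensen's inequality gives

$$\int\mathcal E(c_1M^\theta+c_2M^\psi)_t\,d\nu(\psi)\ge e^{-H}e^{c^\top m-c^\top Gc/2}. \tag{4.4}$$

Equip $\mathbb R^2$ with the inner product $\langle c,c'\rangle=c^\top(I+G)c'$ and the associated norm. Put $u=(1,0)^\top$, $v=(0,1)^\top$ and $z=(I+G)^{-1}m$. Then

$$\langle z,u\rangle=M_t^\theta,\quad\langle z,v\rangle=m_2,\quad\|u\|^2=1+h^2,\quad\|v\|^2\le1+4h^2,\quad\|u-v\|^2\le2+\varepsilon^2 .$$

Define $a\ge0$ by $a^2=2H+2x+\log\|v\|^2$. We have three inequalities.

1. Setting $c_1=0$ in (4.4) and integrating over $c_2$ gives $e^x\ge U_t(\nu)\ge e^{-H}\|v\|^{-1}\exp\{m_2^2/(2\|v\|^2)\}$. Hence $|\langle z,v\rangle|\le a\|v\|$.
2. By (4.3), $\langle z,u\rangle^2\le\tau\|u\|^2$.
3. Integrating (4.4) over both coordinates and using $\det(I+G)\le\|u\|^2\|v\|^2$ gives $2S_t^\theta\ge e^{-H}(\|u\|\|v\|)^{-1}e^{\|z\|^2/2}$. Hence $\|z\|^2\le\tau+a^2$.

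Lemma 4.3 below now shows that

$$2\log L_t^\theta=1+2\langle z,u\rangle-\|u\|^2\le1+\tau-\big(\|u\|-\|u-v\|-a\big)_+^2 .$$

Here $\|u\|\ge h$, $\|u-v\|\le\varepsilon+\sqrt2$ and $a\le\sqrt{2H}+\delta_x(h)$. Letting $\varepsilon+\sqrt{2H}$ approach its infimum $r_t(\theta,\nu)$ finishes the proof. □

### 4.3. Proof of Lemma 4.2

Choose $\varepsilon>0$ such that $H=-\log\nu(B_t(\theta_0,\varepsilon))$ is finite, and let $\rho$ be $\nu$ conditioned on this ball. As before, $M_t^\psi$ is $\rho$-integrable. Put

$$m=\int M_t^\psi\,d\rho(\psi),\qquad G=\int h_t^2(\psi,\theta_0)\,d\rho(\psi)\le\varepsilon^2 .$$

Jensen's inequality and (4.2) give

$$e^x\ge U_t(\nu)\ge e^{-H}(1+G)^{-1/2}\exp\Big(\frac{m^2}{2(1+G)}\Big).$$

Thus $|m|\le a\sqrt{1+G}$, where $a^2=2H+2x+\log(1+G)$. A second application of Jensen's inequality yields

$$2\log\int L_t^\psi\,d\nu\ge-2H+2m-G\ge-\big(a+\sqrt{1+G}\big)^2 .$$

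With $r'=\varepsilon+\sqrt{2H}$ we have $a+\sqrt{1+G}\le r'+1+\delta_x(r')$. Let $r'$ approach its infimum $r$. □

### 4.4. Proofs of Theorem 2.2 and the corollaries

*Proof of Theorem 2.2.* Write $h=h_n(\vartheta_n,\theta_0)$ and $r=r_n(\vartheta_n,\Pi^n)$. Taking $x$ and $y$ large but fixed in (2.2) gives

$$|h-r|\le O_P(\mu_n)+3\sqrt{\log(1+4h^2)} .$$

Hence $h\le2r+O_P(\mu_n)$, and substituting this in the logarithm proves (2.4).

By (2.1), (a) implies (b). Taking $\nu^n=\Pi^n$ shows that (b) implies (c). Under (c), inequality (2.3) with $\ell=0$ gives $(1-\kappa)h\le O_P(\mu_n)+3\sqrt{\log(1+4h^2)}$, which implies (a). □

*Proof of Corollary 2.3.* Define $y$ by $\sqrt{2y}=(1-\kappa)M\mu/2$. Let $\theta$ lie in the set in question and put $h=h_t(\theta,\theta_0)$, so that $h\ge M\mu\ge M$. Then $\sqrt{2y}\le(1-\kappa)h/2$. Since $\log(1+4h^2)\le2h$, we also have

$$r_t(\theta_0,\tilde\Pi)+\Delta_{x,t}(\theta)\le5\mu+3\sqrt{2h}<\frac{10h}{\sqrt M}\le\frac{(1-\kappa)h}2 .$$

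Adding these two bounds to $r_t(\theta,\nu)+\ell(\theta)\le\kappa h$ shows that $\theta$ belongs to the set in (2.3). □

*Proof of Corollary 2.4.* Fix $\gamma>0$ and $x\ge0$. We may assume that $J\ge2$. Choose $\zeta>\xi$ and $\kappa$ with

$$\kappa_0:=\big(aC+\sqrt{2\zeta}\big)/c<\kappa<1 .$$

Let $j(\theta)$ be the least integer $j\ge J$ with $\theta\in B^n(j\mu_n)$. Then $j(\theta)\mu_n\le d_n(\theta,\theta_0)+J\mu_n$.

Set $\ell=0$ on $\bar B^n(\mu_n)$ and $\ell(\theta)=\sqrt{2\zeta}\,j(\theta)\mu_n$ elsewhere. By (2.7),

$$\int e^{-\ell^2/2}\,d\Pi^n\le\Pi^n\big(\bar B^n(\mu_n)\big)\Big(1+\sum_{j\ge J}e^{-(\zeta-\xi)j^2\mu_n^2}\Big).$$

As $\mu_n$ is bounded away from zero, so is $\tilde\Pi^n(\bar B^n(\mu_n))$. On $E_n$ we have $h_n\le D\mu_n+C\bar d_n$, and therefore $r_n(\theta_0,\tilde\Pi^n)\lesssim\mu_n$.

For each $j\ge J$, (2.6) provides an $aj\mu_n$-net over $B^n(j\mu_n)$ for $\bar d_n$ with at most $e^{g\mu_n^2}$ points. Let $\nu$ be the mixture of the uniform distributions on these nets, with weights $2^{J-1-j}$. On $E_n$,

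$$r_n(\theta,\nu)\le D\mu_n+aC\,j(\theta)\mu_n+\sqrt{2g\mu_n^2+2j(\theta)\log2}.$$

If moreover $h=h_n(\theta,\theta_0)\ge D\mu_n$, then $j(\theta)\mu_n\le h/c+J\mu_n$. Consequently

$$r_n(\theta,\nu)+\ell(\theta)\le\kappa_0h+K_1\big(\mu_n+\sqrt h\big),$$

with $K_1$ independent of $n$ and $\theta$. If $M_n\to\infty$, then for large $n$ the right side is at most $\kappa h$ whenever $h\ge M_n\mu_n$.

Apply Corollary 2.3 with $\mu=K_2\mu_n$ and $M=M_n/K_2$, for a sufficiently large constant $K_2$. On $E_n\cap\Omega_x$ the posterior mass of $\{\theta:h_n(\theta,\theta_0)\ge M_n\mu_n\}$ tends to zero uniformly. The limit superior of its expectation is thus at most $\gamma+3e^{-x}$, which is arbitrarily small. □

### 4.5. A technical result

The optimal constants in Theorem 2.1 come from the following fact of plane geometry.

**Lemma 4.3.** *Let $u,v,z$ be vectors in a Euclidean plane with $u,v\ne0$, and let $a\ge0$ and $\tau\in\mathbb R$. If*

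$$\langle z,v\rangle\le a\|v\|,\qquad\langle z,u\rangle^2\le\tau\|u\|^2,\qquad\|z\|^2\le\tau+a^2,$$

*then*

$$2\langle z,u\rangle-\|u\|^2\le\tau-\big(\|u\|-\|u-v\|-a\big)_+^2 .$$

*Proof.* Put $w=u-z$. The second hypothesis gives

$$\langle w,u\rangle^2/\|u\|^2\le\tau-2\langle z,u\rangle+\|u\|^2 .$$

The right side is therefore the square of a number $s\ge0$. The third hypothesis gives $\|w\|^2\le s^2+a^2$, so that $\|w\|\le s+a$. We must show that $\|u\|-\|u-v\|\le s+a$.

We may assume that $\|u-v\|<\|u\|$. Then the angle $\phi$ between $u$ and $v$ lies in $[0,\pi/2)$, and $\|u-v\|\ge\|u\|\sin\phi$. Decomposing $v/\|v\|$ along $u$ and orthogonally to $u$, we obtain

$$\|u\|\cos\phi=\frac{\langle z,v\rangle+\langle w,v\rangle}{\|v\|}\le a+s\cos\phi+(s+a)\sin\phi .$$

Multiply by $k=(1-\sin\phi)/\cos\phi=\cos\phi/(1+\sin\phi)$, which lies in $(0,1]$. This yields

$$\|u\|-\|u-v\|\le\|u\|(1-\sin\phi)\le a\cos\phi+s\,(1-\sin\phi+k\sin\phi)\le a+s. \qquad\square$$
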